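# Potential reduction by a reflected method with a dynamic stepsize for two classes of smooth split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the reflection contributes to the dynamic-stepsize method of Zhong, Peng, Dong and Qin for the split equality problem. We assume that the constraint sets have curvature at most $1/R$, that $[A,-B]$ has closed range, and that Slater's condition holds with condition number $\kappa$. We also assume that one set is the whole space or that $AA^*$ and $BB^*$ are proportional. For suitable fixed parameters and a strictly feasible start at distance $D\le R$ from the solution set, the method is an interior-point method that decreases a potential of Karmarkar type. For fixed operators, it reaches accuracy $\varepsilon$ in $O(\kappa+\kappa^{3/2}\sqrt{D/R}+\log(M_0/\varepsilon))$ iterations, where $M_0$ measures the initial error. Both terms in $\kappa$ are sharp. With a standard constant stepsize, or with the projection in place of the reflection, order $\kappa^2\log(1/\varepsilon)$ iterations may be needed.

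**Keywords.** Split equality problem; Dynamic stepsize; Reflection; Potential reduction; Iteration complexity.

## 1. Introduction

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. Given nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the split equality problem (SEP) of Moudafi [1] asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.\tag{1.1}$$
We write $z=(x,y)$, $Lz=Ax-By$, $S=C\times Q$ and $V=\ker L$. The solution set is $\Gamma=S\cap V$.

The basic method for (1.1) is the gradient projection method [2],
$$z_{k+1}=P_S(z_k-\lambda_kL^*Lz_k).\tag{1.2}$$
Shi et al. [3] proved that it converges linearly under bounded linear regularity. Stepsizes of Polyak type [4], which do not involve $\|L\|$, were brought to the SEP in [5, 6]. The rule of Vuong, Strodiot and Nguyen [6] is
$$\lambda_k=2\gamma_k\frac{\|Lz_k\|^2}{\|L^*Lz_k\|^2},\qquad 0<\gamma_k<1.\tag{1.3}$$

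In 2020, building on the work of Dong, He and Rassias [7], Zhong, Peng, Dong and Qin [8] replaced the projection by an averaged reflection:
$$z_{k+1}=\Big(1-\frac\alpha2\Big)z_k+\frac\alpha2(2P_S-I)(z_k-2\lambda_kL^*Lz_k),\qquad \lambda_k=\gamma\frac{\|Lz_k\|^2}{\|L^*Lz_k\|^2}.\tag{1.4}$$
They proved weak convergence for $\alpha\in(0,2)$ and $\gamma\in(0,1)$, and they reported better numerical performance than (1.2)–(1.3). They left linear convergence open because the iterates can leave $S$.

This suggests a question: *do the reflection and the dynamic stepsize achieve something together that neither achieves alone?* We show that they do. Our setting is that of smooth sets with a Slater point and an operator $L$ with closed range. We require either that one set is the whole space or that $BB^*$ is a positive multiple of $AA^*$.

For small $\alpha$, for $\gamma$ close to $1$, and for an interior start within one radius of curvature of $\Gamma$, the iterates remain in the interior of $S$. Moreover, each step decreases
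$$\log(\text{residual})-\log(\text{depth in }S),$$
although the method never evaluates this function. The conditioning $\kappa$ of the intersection then affects only the length of a transient, which we determine up to a constant for fixed $L$. The subsequent linear rate is independent of $\kappa$ (Theorem 3.5 and Example 4.1). If one set is the whole space, such an asymptotic rate holds from any starting point (Theorem 3.6). Removing either ingredient destroys this behavior (Example 4.2).

The closest results known to us use exact projections onto both sets. Fält and Giselsson [9] showed that over-relaxed alternating projections attain the rate $(1-\sin\vartheta)/(1+\sin\vartheta)$ for subspaces at Friedrichs angle $\vartheta$. They obtained the same rate locally for manifolds, and for convex sets under an identification property. See [10] for recent polynomial accelerations. Bauschke, Dao, Noll and Phan [11] proved finite convergence of the Douglas–Rachford method under Slater's condition in the affine–polyhedral and hyperplane–epigraphical cases. These results do not cover (1.4), which has no access to $P_V$ unless $L^*L$ is a multiple of a projection.

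Inertial methods accelerate under quadratic growth [12]. They apply far more generally and depend more mildly on $L$, but in their bounds the condition number multiplies $\log(1/\varepsilon)$.

The form of our potential is due to Karmarkar [13]. The use of reflections to enter a convex set goes back to Motzkin and Schoenberg [14]; see also [15].

Section 2 contains the assumptions and two geometric lemmas. Section 3 proves the upper bounds, and Section 4 gives the lower bounds.

## 2. Preliminaries

Let $R>0$. We call a subset $E$ of a Hilbert space *$R$-smooth* if
$$E=\{x:\operatorname{dist}(x,K)\le R\}$$
for some nonempty closed convex set $K$. Balls of radius at least $R$ are $R$-smooth. Half-spaces and the whole space are $R$-smooth for every $R$.

The *depth* $h(x)=R-\operatorname{dist}(x,K)$ is concave and $1$-Lipschitz. On $E$ it is the minimum of $R$ and the distance to the complement of $E$. Outside $E$ it equals $-\operatorname{dist}(x,E)$.

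**Lemma 2.1.** *Let $E$ be $R$-smooth and let $w\notin E$. Put $u=P_Ew$, $s=\|u-w\|$ and $\nu=(u-w)/s$. Then:*

(i) *$h(x)\le\langle\nu,x-u\rangle$ for all $x$, and $h(u+s\nu)=s$ if $s\le R$;*

(ii) *$\operatorname{dist}(x,E)\le\max\{0,\langle\nu,u-x\rangle\}+\|u-x\|^2/(2R)$ for all $x$;*

(iii) *if $u',\nu'$ correspond to another point $w'\notin E$, then $R\|\nu-\nu'\|\le\|u-u'\|$.*

*Proof.* Let $o=P_Kw$. Then $u=o-R\nu$, and $-\nu$ is an outer normal to $K$ at $o$. Hence $\operatorname{dist}(x,K)\ge\langle\nu,o-x\rangle$, with equality on the ray $\{o-t\nu:t\ge0\}$. This proves (i). Part (ii) follows from
$$\|x-o\|-R\le\frac{\|x-o\|^2-R^2}{2R}=\langle\nu,u-x\rangle+\frac{\|u-x\|^2}{2R}.$$
For (iii), combine $u-u'=(o-o')-R(\nu-\nu')$ with $\langle o-o',\nu-\nu'\rangle\le0$. □

We use the following conditions, where $z_0$ is the starting point.

**(C1)** $L\neq0$ has closed range. Let $\sigma>0$ be the largest number with $\|Lv\|\ge\sigma\|v\|$ on $V^\perp$, and put $\chi=\|L\|/\sigma$.

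**(C2)** $S$ contains a closed ball with center $p\in V$ and radius $\rho>0$, and $\kappa\ge1+\|z_0-p\|/\rho$.

**(C3)** $C$ and $Q$ are $R$-smooth, and one of the following holds:

- (a) $C=H_1$ or $Q=H_2$;
- (b) $BB^*=\tau AA^*$ for some $\tau>0$.

Case (a) includes the problem $x\in C$, $Ax=0$. It also includes the problem $Ax\in Q$, for which (C1) always holds with $\chi^2\le1+\|A\|^2$.

To treat both cases together, we split vectors into blocks $z=(z^i)$ and write $S=\prod_iS_i$.

- In case (a) there is one block. The set $S_1=S$ is $R$-smooth, and we put $\omega_1=1$.
- In case (b) the blocks are $x$ and $y$. We put $S_1=C$, $S_2=Q$, $\omega_1=1/(1+\tau)$ and $\omega_2=\tau/(1+\tau)$.

Since $V^\perp=\operatorname{ran}L^*$, in both cases
$$\sum_i\omega_i=1,\qquad \langle v^i,\tilde v^i\rangle=\omega_i\langle v,\tilde v\rangle\quad\text{for all }v,\tilde v\in V^\perp.\tag{2.1}$$
Put $\omega=\min_i\omega_i$, and let $h_i(z)$ be the depth of $z^i$ in $S_i$. For $z\in\operatorname{int}S$, define the potential
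$$\Phi(z)=\log\|Lz\|-\sum_i\omega_i\log h_i(z)\in[-\infty,\infty).$$

The next error bound is classical; compare Robinson [16].

**Lemma 2.2.** *Under (C2), every $\xi\in V$ satisfies $\operatorname{dist}(\xi,\Gamma)\le\rho^{-1}\|\xi-p\|\operatorname{dist}(\xi,S)$.*

*Proof.* We may assume that $t=\operatorname{dist}(\xi,S)>0$. The point $(\rho\xi+tp)/(\rho+t)$ lies in $V$. It is a convex combination of $P_S\xi$ and $p+\rho(\xi-P_S\xi)/t$, so it also lies in $S$. Its distance from $\xi$ is $t\|\xi-p\|/(\rho+t)$. □

## 3. Main results

We restate (1.4), allowing also the endpoint $\gamma=1$.

**Algorithm 1** ([8]). Choose $z_0\in H_1\times H_2$, $\alpha\in(0,2)$ and $\gamma\in(0,1]$. For $k\ge0$, compute
$$g_k=\gamma\frac{\|Lz_k\|^2}{\|L^*Lz_k\|^2}L^*Lz_k,\qquad w_k=z_k-2g_k,\qquad u_k=P_Sw_k,$$
$$z_{k+1}=z_k+\alpha(u_k+g_k-z_k),$$
where $g_k=0$ if $Lz_k=0$.

Put
$$n_k=w_k-u_k,\qquad d_k=g_k+n_k,\qquad r_k=\|Lz_k\|,\qquad D_k=\operatorname{dist}(z_k,\Gamma).$$
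Write $z_k=\xi_k+\eta_k$ with $\xi_k\in V$ and $\eta_k\in V^\perp$. The definitions give $g_k\in V^\perp$ and
$$z_{k+1}=z_k-\alpha d_k,\quad z_k-u_k=g_k+d_k,\quad u_k-n_k=z_k-2d_k,\quad \gamma\langle g_k,z_k\rangle=\|g_k\|^2.\tag{3.1}$$

Scaling $L$ does not change the iterates. **In the lemmas and proofs of this section we normalize $\sigma=1$.** Then $r_k\le\|L^*Lz_k\|\le\chi r_k$, and so
$$\|g_k\|\le r_k,\qquad \|\eta_k\|\le r_k\le\chi\|g_k\|/\gamma.\tag{3.2}$$

The first lemma refines [8, Lemma 3.2] by retaining the normal term.

**Lemma 3.1.** *Assume (C2), and let $\alpha,\gamma\in(0,1]$ and $q\in\Gamma$. Then*
$$\|z_{k+1}-q\|^2\le\|z_k-q\|^2-\alpha\|d_k\|^2-2\alpha\langle n_k,u_k-q\rangle.\tag{3.3}$$
*If $S$ contains the ball with center $q$ and radius $\varrho\ge0$, then $\langle n_k,u_k-q\rangle\ge\varrho\|n_k\|$. Moreover, $\{D_k\}$ is nonincreasing, and*
$$\|n_k\|\le D_k,\qquad \|u_k-u_j\|\le2D_j\quad(k\ge j),\tag{3.4}$$
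$$\|g_k\|\le\kappa\|d_k\|,\qquad D_k\le\|\eta_k\|+\kappa\operatorname{dist}(\xi_k,S).\tag{3.5}$$

*Proof.* The bound on $\langle n_k,u_k-q\rangle$ holds because $n_k$ is normal to $S$ at $u_k$. By (3.1),
$$\langle g_k,z_k-q\rangle\ge\|g_k\|^2,\qquad \langle n_k,z_k-u_k\rangle=\|d_k\|^2-\|g_k\|^2.$$
Therefore
$$\langle d_k,z_k-q\rangle\ge\|d_k\|^2+\langle n_k,u_k-q\rangle.$$
This gives (3.3), and hence the monotonicity of $\|z_k-q\|$ and of $D_k$.

Taking $q=p$ gives $\rho\|n_k\|\le\|d_k\|\|z_0-p\|$. Since $\|g_k\|\le\|d_k\|+\|n_k\|$, the first part of (3.5) follows. The second part follows from Lemma 2.2, because $\|\xi_k-p\|\le\|z_0-p\|$.

Finally, $\langle g_k,z_k-q\rangle\ge\|g_k\|^2$ implies $\|w_k-q\|\le\|z_k-q\|$. Both $\|n_k\|$ and $\|u_k-q\|$ are at most $\|w_k-q\|$, which proves (3.4). □

The reflection converts constraint violation into depth. Indeed,
$$z_{k+1}=\Big(1-\frac\alpha2\Big)z_k+\frac\alpha2(u_k-n_k).$$
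Under (C3), concavity of $h_i$, Lemma 2.1(i) and (3.4) therefore give
$$h_i(z_{k+1})\ge\Big(1-\frac\alpha2\Big)h_i(z_k)+\frac\alpha2\|n_k^i\|\qquad\text{whenever }D_k\le R.\tag{3.6}$$

In Lemmas 3.2–3.4 we assume (C1)–(C3),
$$0<\alpha\le\frac1{20\chi^2},\qquad 1-\frac1{10\kappa}\le\gamma\le1,\tag{3.7}$$
and
$$z_0\in\operatorname{int}S,\qquad D:=\operatorname{dist}(z_0,\Gamma)\le R.\tag{3.8}$$

By (3.6), every $z_k$ lies in $\operatorname{int}S$. If $r_k=0$, then $z_k\in\Gamma$ and the sequence is constant from that index on. We therefore consider only indices with $r_k>0$, and define
$$\theta_k=\frac{\|d_k\|}{\|g_k\|},\qquad \theta_{k,i}=\frac{\|d_k^i\|}{\|g_k^i\|}.$$
By (2.1), (3.5) and (3.7),
$$\sum_i\omega_i\theta_{k,i}^2=\theta_k^2,\qquad \theta_k\ge\frac1\kappa,\qquad 1-\gamma\le\frac{\theta_k}{10}.\tag{3.9}$$

**Lemma 3.2.** *We have $\theta_{k,i}\le1$ for all $i$, and*
$$\Phi(z_{k+1})\le\Phi(z_k)-\frac\alpha4\theta_k^2.\tag{3.10}$$

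*Proof.* We omit the index $k$ and write $z^+=z_{k+1}$ and $s_i=\|n^i\|$. Lemma 2.1(i) and (3.1) give
$$0\le s_ih_i(z)\le-\langle n^i,z^i-u^i\rangle=\|g^i\|^2-\|d^i\|^2.$$
This also holds when $s_i=0$. Hence $\theta_i\le1$ and $s_i/h_i(z)\ge s_i^2/\|g^i\|^2$. By (3.6),
$$\frac{h_i(z^+)}{h_i(z)}\ge1+a_i,\qquad a_i:=\frac\alpha2\Big(\frac{s_i^2}{\|g^i\|^2}-1\Big).$$

Since $|s_i-\|g^i\||\le\|d^i\|$, we have $|a_i|\le\frac32\alpha\theta_i\le\frac12$. Thus $\log(1+a_i)\ge a_i-a_i^2$. Put $b=\langle g,d\rangle/\|g\|^2$, so that $b\le\theta$. By (2.1),
$$\sum_i\omega_ia_i=\frac\alpha2\Big(\frac{\|d-g\|^2}{\|g\|^2}-1\Big)=-\alpha b+\frac\alpha2\theta^2.$$
Consequently,
$$\sum_i\omega_i\log\frac{h_i(z^+)}{h_i(z)}\ge-\alpha b+\frac\alpha2\theta^2-\frac94\alpha^2\theta^2.\tag{3.11}$$

The dynamic stepsize gives exactly $\langle Lz,Ld\rangle=\gamma br^2$. Using $\log t\le(t^2-1)/2$ and $\|g\|\le r$, we obtain
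$$\log\frac{\|Lz^+\|}{r}\le-\alpha\gamma b+\frac12\alpha^2\chi^2\theta^2.\tag{3.12}$$
Subtracting (3.11) from (3.12) and using (3.7) and (3.9), we get
$$\Phi(z^+)-\Phi(z)\le\alpha(1-\gamma)\theta-\frac\alpha2\theta^2+\frac{11}4\alpha^2\chi^2\theta^2\le\Big(\frac1{10}-\frac12+\frac{11}{80}\Big)\alpha\theta^2.$$
This proves (3.10). □

Call an index $k$ *slow* if $\theta_k\le\sqrt\omega/6$. Every other step lowers $\Phi$ by at least $\alpha\omega/144$, so it remains to count the slow indices. The key fact is that, at a slow index, the normals to the sets $S_i$ almost determine the potential.

**Lemma 3.3.** *If $j$ and $k$ are slow, then*
$$|\Phi(z_j)-\Phi(z_k)|\le\chi\Big(8\theta_j+8\theta_k+\frac{\|u_j-u_k\|}R\Big).\tag{3.13}$$
*Moreover, with $m_k=\chi\|g_k\|$,*
$$D_k\le2m_k+10\kappa\theta_km_k+\frac{8\kappa m_k^2}R.\tag{3.14}$$

*Proof.* Fix a slow index and omit it from the notation. By (3.9), $\theta_i\le1/6$ for every $i$. Hence $n^i\ne0$, and the inner unit normal $\nu_i=(g^i-d^i)/\|g^i-d^i\|$ satisfies
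$$\Big\|\nu_i-\frac{g^i}{\|g^i\|}\Big\|\le2\theta_i.\tag{3.15}$$
Lemma 2.1(i) and (3.1) give $h_i(z-2d)=\|n^i\|$. It follows that $|h_i(z)/\|g^i\|-1|\le3\theta_i\le1/2$, and so
$$\Big|\sum_i\omega_i\log\frac{h_i(z)}{\|g^i\|}\Big|\le6\sum_i\omega_i\theta_i\le6\theta.\tag{3.16}$$

Let $T$ be the inverse of $L^*:\operatorname{ran}L\to V^\perp$, and put $\hat g=g/\|g\|$. Then $\|g\|=\gamma r\|T\hat g\|$. Since $\|g^i\|=\sqrt{\omega_i}\|g\|$, there is a constant $c_0$, independent of the index, such that
$$\Phi(z)=c_0-\log\|T\hat g\|-\sum_i\omega_i\log\frac{h_i(z)}{\|g^i\|}.$$

On the unit sphere of $V^\perp$ we have $1/\chi\le\|Tv\|\le1$. Thus $v\mapsto\log\|Tv\|$ is $\chi$-Lipschitz there. By (3.15), $\hat g$ is within $2\theta$ of $(\sqrt{\omega_i}\,\nu_i)_i$. Lemma 2.1(iii) now gives
$$\|\hat g_j-\hat g_k\|\le2\theta_j+2\theta_k+\|u_j-u_k\|/R.$$
Together with (3.16), this proves (3.13).

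For (3.14), note that (2.1), (3.1) and (3.2) imply
$$\|\eta^i\|\le2\chi\|g^i\|,\qquad \langle g^i,\eta^i\rangle=\|g^i\|^2/\gamma.$$
Since $u-\xi=\eta-g-d$, we have $\|u^i-\xi^i\|\le4\chi\|g^i\|$. By (3.15),
$$\langle\nu_i,u^i-\xi^i\rangle\le(\gamma^{-1}-1)\|g^i\|+\|d^i\|+8\chi\|d^i\|.$$
Apply Lemma 2.1(ii) in each block and use $\gamma^{-1}-1\le\theta$. This gives
$$\operatorname{dist}(\xi,S)\le10\chi\theta\|g\|+8\chi^2\|g\|^2/R.$$
Now (3.14) follows from (3.5). □

**Lemma 3.4.** *The total number of slow indices is at most*
$$N:=\frac{1250\chi}\alpha\Big(\kappa+\kappa^{3/2}\sqrt{D/R}\Big).\tag{3.17}$$

*Proof.* For $\Delta\ge R/\kappa$, put $t=\sqrt{\Delta/(\kappa R)}$. Then $\Delta=\kappa Rt^2$ and $\kappa t\ge1$.

*Step 1. At most $270\chi\kappa/\alpha$ slow indices satisfy $D_k\le\Delta$ and $\theta_k\ge t$.*

Divide these indices into the classes $t_l\le\theta_k<2t_l$, where $t_l=2^lt$ and $l\ge0$. Take any $M\ge1$ indices in one class. Sum (3.10) from the first of them to the last, and apply (3.13) and (3.4) to these two. We get
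$$(M-1)\frac{\alpha t_l^2}4\le\chi\Big(32t_l+\frac{2\Delta}R\Big).$$
Since $t_l\le1$ for a nonempty class,
$$M\le\frac\chi\alpha\Big(\frac{129}{t_l}+\frac{8\Delta}{Rt_l^2}\Big).$$
The sum over $l$ is at most $(\chi/\alpha)(258/t+11\kappa)\le270\chi\kappa/\alpha$.

*Step 2. If $\Delta\le D$, then at most $96\chi\kappa^2t/\alpha$ slow indices satisfy $\Delta/2<D_k\le\Delta$ and $\theta_k<t$.*

If such an index had $m_k\le Rt/40$, then (3.14) would give
$$D_k\le\Big(\frac1{20}+\frac14+\frac1{200}\Big)\Delta<\frac\Delta2,$$
a contradiction. Hence each such index satisfies
$$\|n_k\|\ge\frac56\|g_k\|>\frac{Rt}{48\chi}.$$

Let $j$ be the first of these indices. Put $\mu=\Delta/(\kappa\rho)\le1$ and $q=(1-\mu)P_\Gamma z_j+\mu p$. Then $q\in\Gamma$ and $\|z_j-q\|\le2\Delta$. Also, $S$ contains the ball with center $q$ and radius $\Delta/\kappa$. By Lemma 3.1,
$$\sum_{k\ge j}\|n_k\|\le\frac{2\kappa\Delta}\alpha.$$
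The number of indices is therefore at most $96\chi\kappa\Delta/(\alpha Rt)=96\chi\kappa^2t/\alpha$.

*Step 3. Summation over the scales.*

Since $\theta_k\ge1/\kappa$, Step 1 with $\Delta=R/\kappa$ counts all slow indices with $D_k\le R/\kappa$. Every other slow index satisfies $\Delta/2<D_k\le\Delta$ for some $\Delta=2^{-l}D>R/\kappa$ with $l\ge0$. By Steps 1 and 2, each such scale contributes at most
$$\frac{366\chi\kappa^2t}\alpha=\frac{366\chi}\alpha\kappa^{3/2}\sqrt{\Delta/R}.$$
Since $366/(1-2^{-1/2})<1250$, the bound (3.17) follows. □

**Theorem 3.5.** *Assume (C1)–(C3), (3.7) and (3.8), and let $\{z_k\}$ be generated by Algorithm 1. Define $N$ by (3.17), and put*
$$M_0=\Big(1+\frac{2D}{\min_ih_i(z_0)}\Big)\|Ax_0-By_0\|.$$
*Then all iterates lie in $\operatorname{int}C\times\operatorname{int}Q$, and $\Phi(z_k)$ decreases until a solution is reached. The sequence converges in norm to some $z^*\in\Gamma$, and for all $k\ge0$,*
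$$\max\Big\{\|Ax_k-By_k\|,\ \frac{\omega\sigma}{145}\|z_k-z^*\|\Big\}\le M_0\exp\Big(-\frac{\alpha\omega}{144}(k-N)\Big).\tag{3.18}$$

*Proof.* Strict feasibility and the decrease of $\Phi$ follow from (3.6) and (3.10). Lemmas 3.2 and 3.4 give
$$\Phi(z_k)\le\Phi(z_0)-\frac{\alpha\omega}{144}(k-N).$$
By Lemma 3.1, $\|z_k-z_0\|\le2D$, so $h_i(z_k)\le h_i(z_0)+2D$. Exponentiating yields the bound on $r_k$.

Next, $\|z_{k+1}-z_k\|\le\alpha\|g_k\|\le\alpha r_k$, and
$$\frac\alpha{1-e^{-\alpha\omega/144}}\le\frac{145}\omega.$$
Summing the steps proves norm convergence and the second bound. The limit lies in $S\cap V$. □

When one set is the whole space, an asymptotic rate independent of $\kappa$ holds without (3.8).

**Theorem 3.6.** *Assume (C1), (C2), case (a) of (C3), and (3.7), with no other restriction on $z_0$. Then Algorithm 1 converges in norm to some $z^*\in\Gamma$, and*
$$\|z_k-z^*\|=O\big((1-\alpha/2)^k\big).$$
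*The implied constant may depend on the problem, the parameters and $z_0$.*

*Proof.* By (3.3), $d_k\to0$. Then $g_k\to0$ by (3.5), and $\eta_k\to0$ by (3.2). Since $u_k-\xi_k=\eta_k-g_k-d_k$, (3.5) gives $D_k\to0$. After discarding finitely many terms, we may assume that $D_0\le R$.

By (3.2) and (3.7),
$$\|L(z_k-\alpha g_k)\|^2\le(1-2\alpha\gamma+\alpha^2\chi^2)r_k^2\le(1-\alpha/2)^2r_k^2.$$
Hence
$$r_{k+1}\le(1-\alpha/2)r_k+\alpha\chi\|n_k\|.\tag{3.19}$$

Suppose first that some iterate lies in $\operatorname{int}S$. The proof of Theorem 3.5, started at that iterate, gives $\Phi(z_k)\to-\infty$. Thus $h_1(z_k)\ge2r_k\ge2\|g_k\|$ for all large $k$. For these $k$ we have $w_k\in S$ and $n_k=0$. By (3.19), $r_k=O((1-\alpha/2)^k)$.

Otherwise $h_1(z_k)=-\operatorname{dist}(z_k,S)$ for all $k$. By (3.6) and (3.19), the quantity $r_k+2\chi\operatorname{dist}(z_k,S)$ is multiplied by at most $1-\alpha/2$ at each step.

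In both cases,
$$\|d_k\|\le3r_k+\operatorname{dist}(z_k,S)=O((1-\alpha/2)^k).$$
Summing the steps completes the proof. □

## 4. Examples

The first example shows that the transient (3.17) has the correct order in $\kappa$ and $D/R$. The second shows that the reflection, the dynamic stepsize and both restrictions in (3.7) are needed, the restrictions up to constants.

Throughout, $H_1=\mathbb R^3$, $B=0$ and $Q=H_2$. The variable $y$ stays at $0$, so we omit it. We write $[x]_j$ for the coordinates of $x$. Fix $0<\delta\le1/8$ and put
$$c=\sqrt{1-\delta^2},\qquad e=(-\delta,c,0),\qquad p=(-1,0,0).$$

In both examples, $V$ is the first coordinate axis and $0\in C\subseteq\{x:\langle e,x\rangle\ge0\}$. Hence $D_k\ge[x_k]_1$. The set $C$ contains the ball with center $p$ and radius $\delta$. Every starting point is an interior point of the form $(1,t,\zeta)$ with $|t|,|\zeta|\le1$. Thus (C2) holds with
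$$\kappa=3/\delta.$$

**Example 4.1.** Let $R\ge2$, $x_0=(1,2\delta,0)$, and
$$Ax=([x]_2,\ [x]_3,\ [x]_2+[x]_3),\qquad C=\{x:(\langle e,x\rangle-R)^2+[x]_3^2\le R^2\}.$$
The cylinder $C$ is $R$-smooth, and $\sigma=1$, $\chi=\sqrt3$ and $1\le D\le\sqrt2$. Since $h_1(x_0)\ge\delta/2$ and $r_0=2\sqrt2\,\delta$, the number $M_0$ is bounded by an absolute constant.

*For all $\alpha,\gamma\in(0,1]$, Algorithm 1 can satisfy $D_k\le1/2$ only if*
$$k\ge\frac1{60\alpha}\max\big\{\delta^{-1},\ \delta^{-3/2}R^{-1/2}\big\}.\tag{4.1}$$
*The right-hand side is at least an absolute constant times $N$.*

*Proof.* Put $s_k=\|n_k\|$. By (3.4), $s_k\le\sqrt2\le R$. Consider a step with $s>0$ and omit its index.

The inner normal has the form $\nu=(\cos\varphi)e+(0,0,\sin\varphi)$. Also $u=o-R\nu$, where $\langle e,o\rangle=R$ and $[o]_3=0$. Therefore
$$2\langle n,u\rangle=2sR(1-\cos\varphi)\ge sR\sin^2\varphi.\tag{4.2}$$

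From $x=u+s\nu+2d$ and $g=d+s\nu$ we get
$$|[x]_3|\le2\|d\|+R|\sin\varphi|,\qquad |[g]_3|\le\|d\|+R|\sin\varphi|.$$
On the other hand, $g=\lambda(0,\,2[x]_2+[x]_3,\,[x]_2+2[x]_3)$ with $0\le\lambda\le1$. So $[g]_2=2[g]_3-3\lambda[x]_3$, and
$$s\le\|d\|+3|[g]_3|+3|[x]_3|\le10\|d\|+6R|\sin\varphi|.$$

Together with $s\le R$ and (4.2), this gives
$$s^3\le200R\big(\|d\|^2+2\langle n,u\rangle\big).$$
Summing (3.3) with $q=0$, we obtain $\alpha\sum_js_j^3\le400R$.

Step $j$ changes the first coordinate by at most $\alpha\delta s_j$. If $D_k\le1/2$, then Hölder's inequality yields
$$\frac12\le\alpha\delta\sum_{j<k}s_j\le\delta\min\big\{\sqrt2\,\alpha k,\ (\alpha k)^{2/3}(400R)^{1/3}\big\}.$$
This implies (4.1). □

**Example 4.2.** Let $C=\{x:\langle e,x\rangle\ge0\}$ and $Ax=([x]_2,\chi[x]_3)$, where $\chi\ge1$. Since $R$ is arbitrary here, Theorem 3.5 gives a transient of length $O(\chi\kappa/\alpha)$ under (3.7).

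*In each of the following cases, there is an interior starting point with $D_k\ge(1-3\delta^2)^k$ for all $k$:*

(i) *the projection method (1.2)–(1.3), with any $\gamma_k\in(0,1)$;*

(ii) *the reflected iteration in (1.4), with $\chi=2$, any $\alpha\in(0,2)$ and any constant stepsize $0<\lambda\le\|A\|^{-2}$;*

(iii) *Algorithm 1, with any $\alpha\in(0,1]$, any $\gamma\in[1/2,1]$ and a suitable $\chi$ satisfying $\alpha\chi^2\le8$.*

*Furthermore:*

(iv) *if $1-\gamma\ge4\delta=12/\kappa$, then Algorithm 1 has an interior starting point with $D_k\ge\big(1-4\alpha\delta^2/(1-\gamma)\big)^k$ for all $k$.*

*Proof.* For (i), start at $(1,2\delta,0)$. Suppose that $[x]_1>0$, $|[x]_2|\le2\delta[x]_1$ and $[x]_3=0$. The gradient step multiplies $[x]_2$ by $1-2\gamma_k$, so it preserves these conditions. The projection then adds $se$ with $0\le s\le3\delta[x]_1$. The new first coordinate is therefore at least $(1-3\delta^2)[x]_1$. If $s>0$, the new point lies on the boundary, where $[x]_2=\delta[x]_1/c$. Thus the conditions persist, and (i) follows.

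For the other cases, consider one reflected step with a given stepsize $0<\lambda\le1-4\delta$. Put $s=\delta+c(2\lambda-1)t$. If $s>0$, the step is
$$(1,t,\zeta)\longmapsto\big(1-\alpha\delta s,\ t-\alpha\lambda t+\alpha cs,\ (1-\alpha\lambda\chi^2)\zeta\big).$$
It preserves the ratio of the first two coordinates exactly when
$$f(t):=s(c+\delta t)-\lambda t=c\delta\big(1+(2\lambda-1)t^2\big)-(1-\lambda)(1-2\delta^2)t=0.$$

We have $f(\delta/c)=\lambda\delta/c>0$. At $t_1=4\delta/(1-\lambda)\le1$, we have $f(t_1)\le2\delta-4\delta(1-2\delta^2)<0$. Choose a root $t\in(\delta/c,t_1)$. Then $(1,t,\zeta)\in\operatorname{int}C$. Since $c+\delta t\ge1$, also $0<s\le\lambda t$. The first two coordinates are multiplied by
$$\beta=1-\alpha\delta s,\qquad\text{where}\quad \frac34\le1-\frac{4\alpha\lambda\delta^2}{1-\lambda}\le\beta<1.$$
The step is positively homogeneous, so the same multiplier applies at every iteration with stepsize $\lambda$.

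If $\lambda\le1/4$, then $\beta\ge1-3\delta^2$. Taking $\zeta=0$ proves (ii). When $\zeta=0$, the dynamic stepsize always equals $\gamma$, which proves (iv).

For (iii), take $\lambda=1/4$ and set
$$\chi^2=\frac{4(1+\beta)}\alpha\in[7,8/\alpha],\qquad \zeta^2=\frac{(4\gamma-1)t^2}{\chi^2(\chi^2-4\gamma)}\le t^2.$$
The dynamic stepsize at every positive multiple of $(1,t,\pm\zeta)$ is then $1/4$, and the third coordinate is multiplied by $-\beta$. Hence $x_k=\beta^k(1,t,(-1)^k\zeta)$, which proves (iii). □

## 5. The conclusion

Under (C1)–(C3), with the parameters (3.7) and a start satisfying (3.8), the method of [8] is a potential-reduction method. The reflection turns constraint violation into depth. The dynamic stepsize makes the leading relative changes of the depth and the residual nearly cancel, as (3.11) and (3.12) show. For fixed operators and $\alpha$, an ill-conditioned intersection therefore costs only $O(\kappa+\kappa^{3/2}\sqrt{D/R})$ additional iterations, and this order is attained.

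The parameter choice requires upper bounds for $\chi$ and, unless $\gamma=1$, for $\kappa$. We have not optimized the numerical constants. Our results do not cover two proper constraint sets with unrelated operators, nonsmooth sets, or the relaxed half-space algorithm of [8].
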